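\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Pb}{P_{\text{best}}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Selecting the Strongest Player in a Sequential Contest with Failures: A Sharp Worst-Case Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a contest in which $n$ players move in a fixed order and observe all earlier results. Each player may attempt one level of effort at the risk of a costly failure, and the highest successful effort wins. An attempt fails if it exceeds the player's hidden capacity. Capacities are independent and bounded, with arbitrary continuous distributions that are publicly known. We ask how often the player with the largest capacity wins. Let $C$ be the sum of the players' mean costs of failure, divided by the gain from winning. First, for $C<1$, the strongest player wins with probability at least $(1-C)^3/6$ in every subgame-perfect equilibrium in which indifference is resolved by a fixed priority order. Next, every Nash equilibrium gives at least $(1-C)^5/700$. Neither bound depends on the number of players, their distributions, or their order. Finally, we construct contests showing that the first bound is within a factor of two of the worst case for all $C<1$, that it is asymptotically exact as $C\to1$, and that no positive guarantee depending only on $C$ exists for $C\ge1$.
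\end{abstract}

\section{Introduction}\label{sec:intro}
A \textit{sequential contest with failures} is a competition in which players take turns attempting a performance of their choice, and more ambitious attempts are more likely to fail. Time trials in racing and judged events in sports have this form. Such contests are usually held to find the best competitor. However, the organizer sees only what the players choose to attempt. The strongest player may aim too high and crash, aim too low and be overtaken, or decline the risk altogether. It is therefore not clear that winning says much about strength, especially in a large field.

The literature on these contests has concentrated on strategies and on the effect of position. Pannunzio, Shaffer, Shaver, and Sundaram~\cite{source} introduced the model with heterogeneous abilities and failure costs on which we build. They solved it for two players with power-law failure functions, and proposed larger fields and asymmetric information as next steps. Earlier work on games of boldness showed that sequential play favors later competitors~\cite{GH} and compared the fairness of several formats~\cite{HO}. For a simultaneous game with identical players, Abraham~\cite{Abraham} observed numerically that the total payoff changes regime when the failure penalty is of order $1/n$. Sequential contests with many players have also been analyzed without failures, with total effort as the objective~\cite{Hinnosaar}. These works do not bound the probability that the strongest player wins.

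That probability is a standard design criterion, known as the selection efficiency or predictive power of a contest~\cite{RO}. When contestants choose their risk, enlarging the field can make selection worse~\cite{HK,FN}. Distribution-free guarantees are known when there is a single decision maker. An observer of independent continuous random variables can stop at their maximum with probability at least $1/e$~\cite{AI} (see also~\cite{EHLM}), and~\cite{HS} gives expected-value guarantees when each variable receives one pass/fail test. The closest strategic work that we know of is by Banerjee, Kempe, and Kleinberg~\cite{BKK}, who study how well a principal can pick the better of two firms that choose their own threshold tests. We are not aware of any selection guarantee for an arbitrary number of heterogeneous players who choose their own risks in sequence.

In this paper, we determine when such a guarantee exists. We allow any number of players, independent failures governed by publicly known continuous failure functions, and failure costs that may be private. The answer depends on the total failure cost $C$, measured in units of the gain from winning. Our contributions are the following:
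\begin{enumerate}
\item For $C<1$, the strongest player wins with probability at least $(1-C)^3/6$ in every \textit{monotone} equilibrium. Such equilibria always exist, and include every subgame-perfect equilibrium in which indifference is resolved by a fixed priority order.
\item For $C<1$, the probability is at least $(1-C)^5/700$ in every Nash equilibrium, including mixed and history-dependent ones.
\item Over all failure functions and field sizes, the worst-case probability in a monotone equilibrium is at most $(1-C)^3/3$ for $C<1$, is asymptotic to $(1-C)^3/6$ as $C\uparrow1$, and is zero for $C\ge1$.
\end{enumerate}
Section~\ref{sec:model} describes the contest. Section~\ref{sec:lower} proves the two guarantees, and Section~\ref{sec:upper} constructs the worst-case contests. Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:model}
Players $1,\dots,n$ move once each, in that order, and observe all earlier actions and outcomes. The \textit{record} $R_i$ is the largest effort successfully invested by Players $1,\dots,i$, and is $0$ if there is none. Player $i$ either folds or attempts an effort $x\ge R_{i-1}$. The last player to succeed wins, so ties favor the later player. If nobody succeeds, there is no winner. The winner receives $W_1$, every other player receives $W_2<W_1$, and a player $i$ whose attempt fails also pays $c_i\ge0$.

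Following~\cite{source}, we define $\bar c_i\triangleq c_i/(W_1-W_2)$, so that Player $i$'s normalized utility is
\[
\one\{i\text{ wins}\}-\bar c_i\one\{i\text{ fails}\}.
\]
Costs may be private. Each $\bar c_i$ is drawn from a publicly known distribution with finite support and is observed by Player $i$. Publicly known costs are a special case. The \textit{total failure cost} is
\[
C\triangleq\sum_{i=1}^n E[\bar c_i].
\]

\subsection{Failure Functions and the Strongest Player}
An attempt at $x$ by Player $i$ fails with probability $f_i(x)$. The function $f_i$ is publicly known, continuous, and nondecreasing, with $f_i(0)=0$ and $f_i(x)=1$ for all large $x$. The game in~\cite{source} is the case of two players with known costs and $f_i(x)=\min\{1,(x/x_{i_{\max}})^r\}$, with the players numbered in reverse.

We regard $f_i$ as the distribution function of a \textit{capacity} $X_i$, the largest effort that Player $i$ could deliver on this occasion. An attempt at $x$ succeeds exactly when $X_i\ge x$. No player observes any capacity, including their own, and all capacities and costs are mutually independent. The \textit{strongest player} is the one with the largest capacity, and is almost surely unique. Our object of study is
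\[
\Pb\triangleq P(\text{the strongest player wins}).
\]
We represent folding as the action $\infty$, which never succeeds and costs nothing, and we set $f_i(\infty)=1$. We write $t_+=\max\{t,0\}$ and
\[
H_i(x)\triangleq\prod_{j>i}f_j(x),\qquad 0\le i\le n.
\]
Thus $H_i(x)$ is the probability that every player after $i$ has capacity below $x$, and $H_n\equiv1$.

\subsection{Equilibria}
A strategy is a measurable rule that selects an action from the public history, the player's own cost, and an independent private random seed. A profile is \textit{subgame perfect} if each player acts optimally at every history and for every cost. No beliefs need to be specified, because earlier costs do not affect continuation payoffs and later costs are independent of the history.

\begin{definition}
A \textit{monotone equilibrium} is a subgame-perfect equilibrium in which each Player $i$ takes an action $b_i(h,\bar c_i)\in[h,\infty]$ that depends only on the current record $h$ and their cost, and is nondecreasing in $h$.
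\end{definition}

Monotonicity restricts only what players do when they are indifferent, as the next lemma shows. Its proof is in the Appendix.

\begin{lemma}\label{lem:exist}
A monotone equilibrium exists. Moreover, a subgame-perfect equilibrium is monotone whenever each player chooses among optimal actions by a fixed priority order.
\end{lemma}

\section{Selection Guarantees}\label{sec:lower}
We will prove bounds in terms of a quantity that refines $1-C$. Set $\Delta_n\triangleq1$ and, for $i=n,\dots,1$, define
\begin{equation}\label{eq:Delta}
\kappa_i\triangleq\frac{\Delta_i\bar c_i}{\Delta_i+\bar c_i},\qquad
\Delta_{i-1}\triangleq\Delta_i-E[\kappa_i].
\end{equation}
Let $\Delta\triangleq\Delta_0$. This number depends only on the cost distributions and their order. Since $\kappa_i<\Delta_i$ and $\kappa_i\le\bar c_i$, we always have $\Delta>0$ and $\Delta\ge1-C$.

\subsection{Monotone Equilibria}
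The following theorem is our main guarantee.

\begin{theorem}\label{thm:main}
In every monotone equilibrium of every contest described in Section~\ref{sec:model},
\[
\Pb\ge\frac{\Delta^3}{6}\ge\frac{(1-C)_+^3}{6}.
\]
\end{theorem}

{\bf Key insights:} Without failure costs, the strongest player wins at least one time in six, however large or uneven the field is. A winner drawn by lot would be the strongest with probability $1/n$. The organizer needs no knowledge of the failure functions to obtain this guarantee, and does not have to choose the starting order or set a qualifying standard. Costs weaken the guarantee cumulatively, so it is their sum that should be compared with the gain from winning.

\subsection*{Building the Proof of Theorem~\ref{thm:main}}
We begin with two lemmas that hold for arbitrary strategies of the later players. The first converts optimality into a lower bound on a player's chance of winning. Comparing with a fixed deviation in this way is familiar from the analysis of auctions~\cite{RST}.

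\begin{lemma}\label{lem:dev}
Suppose that Player $i$ faces a record of at most $y$ and takes an action that is at least as good as attempting $y$. Let $a$ be its success probability, and let $\sigma$ be the probability that no later player succeeds if it succeeds (with $\sigma$ arbitrary if $a=0$). Then
\[
(1-f_i(y))\min\{H_i(y),\Delta_i\}\le a\sigma+\kappa_i.
\]
\end{lemma}
\begin{proof}
Let $q=1-f_i(y)$ and $w=\min\{H_i(y),\Delta_i\}$. We may assume $w>0$. A successful attempt at $y$ wins whenever all later capacities are below $y$. Attempting $y$ therefore yields at least $qw-\bar c_i(1-q)$, while the chosen action yields at most $a\sigma$. Hence $q(w+\bar c_i)\le a\sigma+\bar c_i$. Multiplying by $w/(w+\bar c_i)\le1$ and using $w\le\Delta_i$ gives
\[
qw\le a\sigma+\frac{w\bar c_i}{w+\bar c_i}\le a\sigma+\kappa_i.
\]
\end{proof}

\begin{lemma}\label{lem:corr}
Fix the play of Players $1,\dots,i$, and let $\sigma$ be the probability that no later player succeeds. For every $x$, the probability that no later player succeeds and all later capacities are below $x$ is at least $\sigma H_i(x)$.
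\end{lemma}
\begin{proof}
Condition on the costs and seeds of the later players. This determines the actions $x_{i+1},\dots,x_n$ that they take as long as none of them succeeds. The event in question then has probability
\[
\prod_{j>i}f_j(\min\{x_j,x\})\ge H_i(x)\prod_{j>i}f_j(x_j).
\]
The last product has expectation $\sigma$.
\end{proof}

Now fix a monotone equilibrium. The probability that a record $h$ survives all players after $i$ is
\[
S_i(h)\triangleq\prod_{j>i}E\big[f_j(b_j(h,\bar c_j))\big].
\]
This is nondecreasing in $h$. We set $S_i(\infty)=1$. Let $M_i=\max\{X_1,\dots,X_i\}$, with $M_0=0$, and note that $R_i\le M_i$. Define
\[
\rho_i\triangleq\one\{i\text{ succeeds},\,X_i>M_{i-1}\}\,S_i(R_i)H_i(X_i).
\]
By Lemma~\ref{lem:corr} with $x=X_i$, the probability that Player $i$ is both the winner and the strongest is at least $E[\rho_i]$. Thus
\begin{equation}\label{eq:rho}
\Pb\ge\sum_{i=1}^nE[\rho_i].
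\end{equation}

We will bound this sum with a potential. For $0\le u\le\delta$, let
\[
\alpha(u,\delta)\triangleq\int_u^\delta w(\delta-w)\,dw,\qquad
\beta(u,\delta)\triangleq\int_u^\delta w\,dw.
\]
Set both functions to zero when $u\ge0$ and $\delta<u$, including for negative $\delta$. Both are nonincreasing in $u$ and nondecreasing in $\delta$, and $\partial\alpha/\partial\delta=\beta$. Our potential is
\[
\Phi_i\triangleq\alpha(H_i(M_i),\Delta_i)+S_i(R_i)\,\beta(H_i(M_i),\Delta_i).
\]
The second term has the following purpose. A player may obtain the winning chance required by Lemma~\ref{lem:dev} through a modest effort, which says little about strength. But if a modest record has a good chance of surviving, so does any record that a stronger player sets later. The second term stores this future benefit.

\begin{lemma}\label{lem:step}
For each $i=1,\dots,n$, we have $E[\Phi_i+\rho_i]\ge E[\Phi_{i-1}]$.
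\end{lemma}
\begin{proof}
Condition throughout on the capacities and costs of Players $1,\dots,i-1$. This fixes $h=R_{i-1}$ and $m=M_{i-1}\ge h$. Write
\begin{gather*}
f=f_i,\quad X=X_i,\quad \delta=\Delta_i,\quad \kappa=E[\kappa_i],\\
\delta'=\Delta_{i-1}=\delta-\kappa,\qquad H=\min\{H_i,\delta\},\\
u=H(m),\quad u'=f(m)u,\quad U=H(\max\{m,X\}).
\end{gather*}
Let $b=b_i(h,\bar c_i)$ and $a=1-f(b)$, which are random only through $\bar c_i$. Let $A$ be the event that Player $i$ succeeds, and let $V=E[aS_i(b)]$ be their probability of winning. Finally, set
\[
\Gamma=\beta(U,\delta)+U\one\{A,\,X>m\},\qquad \beta'=\beta(u',\delta').
\]
Since $H_{i-1}(m)\ge u'$, the definitions give
\begin{align}
\Phi_i+\rho_i&\ge\alpha(U,\delta)+S_i(R_i)\Gamma,\label{eq:new}\\
\Phi_{i-1}&\le\alpha(u',\delta')+S_{i-1}(h)\beta'.\label{eq:old}
\end{align}

For $y\ge m$, let $r(y)=P(A,\,X>y)$, which equals $E[\min\{a,1-f(y)\}]$. Lemma~\ref{lem:dev} bounds $(1-f(y))H(y)$ by $aS_i(b)+\kappa_i$. Since $H\le1$ and $S_i\le1$, the same quantity is also at most $\min\{a,1-f(y)\}+\kappa_i$. Averaging both bounds over the cost gives
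\begin{equation}\label{eq:ic}
(1-f(y))H(y)\le\kappa+\min\{V,r(y)\},\quad y\ge m.
\end{equation}
For $w\in[u,\delta)$, let $y_w$ be the largest $y$ with $H(y)=w$. It exists by continuity, and satisfies $y_w\ge m$ and $\{U\le w\}=\{X\le y_w\}$. Define $p(w)=wP(U\le w)=wf(y_w)$. Applying~\eqref{eq:ic} at $y_w$ and at $m$ gives
\begin{align}
w-p(w)&\le\kappa+\min\{V,r(y_w)\},\label{eq:icw}\\
u-u'&\le\kappa+\min\{V,r(m)\}.\label{eq:icm}
\end{align}

\textit{Step 1: The first term of the potential.} Put $D=V+\kappa$. Then $p(w)\ge(w-D)_+$ by~\eqref{eq:icw}, and $u\le u'+D$ by~\eqref{eq:icm}. If $u'+D<\delta$, Fubini's theorem gives
\begin{align*}
E[\alpha(U,\delta)]&=\int_u^\delta p(w)(\delta-w)\,dw\\
&\ge\int_{u'+D}^\delta(w-D)(\delta-w)\,dw\\
&=\alpha(u',\delta'-V).
\end{align*}
If $u'+D\ge\delta$, the last quantity is zero and the bound is trivial. Since $\partial\alpha/\partial\delta=\beta$ is nondecreasing in $\delta$, we obtain
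\begin{equation}\label{eq:s1}
E[\alpha(U,\delta)]\ge\alpha(u',\delta')-V\beta'.
\end{equation}

\textit{Step 2: The mean of $\Gamma$.} By Fubini's theorem, \eqref{eq:icw}, and~\eqref{eq:icm},
\begin{align*}
E[\Gamma]&=u\,r(m)+\int_u^\delta\big(p(w)+r(y_w)\big)\,dw\\
&\ge u\,(u-u'-\kappa)_++\int_u^\delta(w-\kappa)_+\,dw.
\end{align*}
Either $\beta'=0$ or $\beta'=\int_{u'+\kappa}^\delta(w-\kappa)\,dw$. In the latter integral, the part with $w<u$ is at most the first term above, and the part with $w\ge u$ is at most the second. Hence
\begin{equation}\label{eq:s2}
E[\Gamma]\ge\beta'.
\end{equation}

\textit{Step 3: The mean of $\Gamma$ after a success.} The function $w\mapsto\beta(w,\delta)+w$ is nondecreasing on $[0,\delta]$, because $\delta\le1$. On $A$ we therefore have $\Gamma\ge\beta(u,\delta)+u\one\{X>m\}$. Moreover,
\[
P(A,\,X>m\mid\bar c_i)=\min\{a,1-f(m)\}\ge a(1-f(m)).
\]
Using the same monotonicity with $u'\le u$, we find
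\begin{align}
E[\Gamma\one_A\mid\bar c_i]&\ge a\big(\beta(u,\delta)+u-u'\big)\nonumber\\
&\ge a\beta(u',\delta)\ge a\beta'.\label{eq:s3}
\end{align}

\textit{Step 4: Combining the bounds.} We have
\[
S_i(R_i)=S_i(h)+\big(S_i(b)-S_i(h)\big)\one_A,
\]
where $S_i(b)-S_i(h)\ge0$ because the equilibrium is monotone. Thus~\eqref{eq:s2} and~\eqref{eq:s3} yield
\begin{align*}
E[S_i(R_i)\Gamma]&\ge\big(S_i(h)E[1-a]+E[aS_i(b)]\big)\beta'\\
&=\big(S_{i-1}(h)+V\big)\beta'.
\end{align*}
When we add~\eqref{eq:s1}, the terms $V\beta'$ cancel. The lemma now follows from~\eqref{eq:new} and~\eqref{eq:old}.
\end{proof}

\subsection{Theorem~\ref{thm:main} Proof}
\begin{proof}
Since $H_n\equiv1=\Delta_n$, we have $\Phi_n=0$. Since $H_0(0)=0$, we have $\Phi_0\ge\alpha(0,\Delta)=\Delta^3/6$. Summing Lemma~\ref{lem:step} over $i$ and applying~\eqref{eq:rho} gives $\Pb\ge\Phi_0\ge\Delta^3/6$.
\end{proof}

\subsection{General Nash Equilibria}
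In a general Nash equilibrium, a higher record may be less likely to survive than a lower one, so Step 4 above does not apply. A different argument gives a weaker bound with no restriction on the equilibrium.

\begin{theorem}\label{thm:nash}
In every Nash equilibrium of every contest described in Section~\ref{sec:model},
\[
\Pb\ge\frac{\Delta^5}{700}\ge\frac{(1-C)_+^5}{700}.
\]
\end{theorem}
\begin{proof}
Let $z=\Delta/5$, and choose $\tau$ with $H_0(\tau)=z$. Define
\begin{gather*}
q_i=1-f_i(\tau),\qquad w_i=\min\{H_i(\tau),\Delta_i\},\\
v_i=(q_iw_i-\kappa_i)_+,\qquad B=\textstyle\sum_iE[v_i].
\end{gather*}
Then $B\le\sum_iq_iH_i(\tau)=1-z\le1$. Also, by~\eqref{eq:Delta},
\begin{align*}
\Delta_{i-1}-w_{i-1}&\le\big(\Delta_i-E[\kappa_i]-(1-q_i)w_i\big)_+\\
&\le\Delta_i-w_i+E[v_i].
\end{align*}
Summing over $i$, with $w_0=z$ and $w_n=\Delta_n$, gives $B\ge\Delta-z$.

Let $Q$ be the law of the contest conditioned on all capacities being below $\tau$. Let $a_i$ and $\sigma_i$ be the quantities of Lemma~\ref{lem:dev} for the action that Player $i$ takes. They are computed under the original law, and are functions of that action and the preceding history. Each player moves once, so their action is almost surely at least as good as attempting $\tau$ whenever the record is at most $\tau$. Hence $a_i\sigma_i\ge v_i$ almost surely under $Q$. Define
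\[
Y=\sum_iE_Q\big[\min\{a_i,q_i\}\sigma_i\big].
\]
Under $Q$, the pair $(a_i,\sigma_i)$ has the same law as it has when only $X_1,\dots,X_{i-1}$ are conditioned to be below $\tau$. By Lemma~\ref{lem:corr}, the probability that Player $i$ wins and is the only player with capacity at least $\tau$ is therefore at least
\[
E_Q\big[\min\{a_i,q_i\}\sigma_i\big]\prod_{j\ne i}f_j(\tau).
\]
It follows that $\Pb\ge zY$.

We claim that $Y\ge B^4/54$. Suppose otherwise, so that $Y<B/54$. Let $e_i=(a_i-q_i)_+$. Under $Q$, given their action and the history, Player $i$ succeeds with probability $e_i/f_i(\tau)\ge e_i$. By Lemma~\ref{lem:corr}, they then win with probability at least $\sigma_i$. Thus
\[
Q(i\text{ wins})\ge E[v_i]-E_Q\big[\min\{a_i,q_i\}\sigma_i\big].
\]
Let $k$ be the first index with $\sum_{i\le k}E[v_i]\ge B/2$. Then $\sum_{j\ge k}E[v_j]\ge B/2$ as well, and
\[
Q(\text{no success after }k)\ge\frac B2-Y\ge\frac{13B}{27}.
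\]
For $j\ge k$, let $I_j$ indicate that no player strictly between $k$ and $j$ succeeds. Under $Q$, it is independent of $\bar c_j$ and hence of $v_j$. Therefore
\[
\sum_{j\ge k}E_Q[I_jv_j]\ge\frac{13B^2}{54}.
\]
At most one player is the first to succeed after $k$, so $\sum_{j>k}E_Q[I_je_j]\le1$. Together with $e_k\le1$ and $B\le1$, this gives $\sum_{j\ge k}E_Q[I_j(v_j+e_j)]\le3$. Finally, whenever $v_j>0$, the inequalities $a_j\sigma_j\ge v_j$ and $q_j\ge v_j$ give
\[
\min\{a_j,q_j\}\sigma_j\ge\frac{v_jq_j}{q_j+e_j}\ge\frac{v_j^2}{v_j+e_j}.
\]
The Cauchy--Schwarz inequality now yields $(13B^2/54)^2\le3Y$. This contradicts $Y<B^4/54$, since $13^2>3\cdot54$. We conclude that
\[
\Pb\ge\frac{z(\Delta-z)^4}{54}=\frac{256\,\Delta^5}{168750}\ge\frac{\Delta^5}{700}.
\]
\end{proof}

{\bf Key insights:} For $C<1$, neither randomization nor noncredible threats can drive the selection probability to zero as the field grows. We do not claim that the exponent or the constant in Theorem~\ref{thm:nash} is optimal.

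\section{Worst-Case Contests}\label{sec:upper}
We now show that Theorem~\ref{thm:main} leaves little room for improvement. For $u>0$, define $T_c(u)\triangleq u^2/(u+c)$. For known costs, recursion~\eqref{eq:Delta} reads $\Delta_{i-1}=T_{\bar c_i}(\Delta_i)$.

\begin{theorem}\label{thm:upper}
Let Players $1,\dots,L$ have known costs $\bar c_1,\dots,\bar c_L$, and let them be followed by $N$ players with zero cost. Put $T=T_{\bar c_1}\circ\dots\circ T_{\bar c_L}$, so that $\Delta=T(1)$. Fix $\varepsilon>0$.
\begin{enumerate}
\item If $N=1$, there are failure functions for which every subgame-perfect equilibrium has $\Pb\le\Delta+\varepsilon$.
\item If $N$ is large enough, there are failure functions for which every subgame-perfect equilibrium has
\[
\Pb\le\int_0^1\frac{1-u^2}{2u}\,T(u)\,du+\varepsilon.
\]
\end{enumerate}
\end{theorem}

Let $g(C)$ be the infimum of $\Pb$ over all contests of Section~\ref{sec:model} with total failure cost at most $C$, of any size, and over their monotone equilibria.

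\begin{corollary}\label{cor:threshold}
For $C\ge1$, we have $g(C)=0$. For $0\le C<1$,
\begin{equation}\label{eq:bracket}
\frac{(1-C)^3}{6}\le g(C)\le\int_C^1\frac{(1-u^2)(u-C)}{2u}\,du.
\end{equation}
In particular, $g(C)\le(1-C)^3/3$ on this range, and
\[
\lim_{C\uparrow1}\frac{g(C)}{(1-C)^3}=\frac16.
\]
The corresponding infimum over all Nash equilibria is also positive if and only if $C<1$.
\end{corollary}

{\bf Key insights:} A bound on the total failure cost guarantees selection in fields of every size exactly when it is less than $W_1-W_2$. The threshold, the exponent, and the constant in $(1-C)^3/6$ are all best possible as $C\uparrow1$. For a given list of known costs whose last entry is zero, Theorems~\ref{thm:main} and~\ref{thm:upper} also place the worst monotone equilibrium, over all failure functions, between $\Delta^3/6$ and $\Delta$.

No player folds on the equilibrium path of our examples. Each of the first $L$ players is just willing to challenge a high record, and these credible challenges make high attempts unattractive to everyone before them. All players then attempt modest efforts, and the outcome depends mostly on position.

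\subsection*{Building the Proof of Theorem~\ref{thm:upper}}
We will make each player nearly indifferent among many efforts, in the spirit of the equal-revenue distributions of auction theory. Let $k_i=n+1-i$ and $t_i=i/n$. A \textit{ladder contest} has known costs and capacities
\[
X_i=\lambda_i+\xi_i,
\]
where the \textit{level} $\lambda_i$ takes values in $\{0,\dots,k_i\}$, each with positive probability, and $\xi_i$ is independent and uniform on $[t_{i-1},t_i]$. Each $f_i$ is then continuous and piecewise linear, and is determined by its values $f_i(\ell)=P(\lambda_i<\ell)$ at the integers. For integers $\ell\ge1$, define
\begin{equation}\label{eq:pi}
\pi_i(\ell)\triangleq(1-f_i(\ell))H_i(\ell)-\bar c_if_i(\ell).
\end{equation}
Note that $\pi_i(\ell)=-\bar c_i\le0$ for $\ell>k_i$.

\begin{lemma}\label{lem:ladder}
Suppose that a ladder contest satisfies $\pi_i(1)>\dots>\pi_i(k_i)>0$ for every $i$. Then, on the path of every subgame-perfect equilibrium, nobody folds and every player with $\lambda_i\ge1$ succeeds.
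\end{lemma}
\begin{proof}
We prove the following claim by backward induction on $i$. If $1\le\ell\le k_i$ and the record is at most $\ell+t_{i-1}$, then Player $i$ attempts an effort of at most $\ell+t_{i-1}$.

Assume the claim for all later players, and let $\ell\ge1$ be an integer. If Player $i$ succeeds at $y\le\ell+t_i$, the claim shows that this record survives only if all later levels are below $\ell$. Its survival probability is thus at most $H_i(\ell)$. Equality holds when $y\in[\ell,\ell+t_i]$, because a player with level below $\ell$ almost surely cannot reach $y$.

Now let $\ell\le k_i$, and let the record be at most $\ell+t_{i-1}$. Attempting $\ell+t_{i-1}$ yields $\pi_i(\ell)>0$, so Player $i$ does not fold. An effort in $(\ell+t_{i-1},\ell+t_i]$ has the same positive survival probability and a strictly smaller success probability, so it is worse. Every larger effort lies in $(\ell'-1+t_i,\ell'+t_i]$ for some integer $\ell'>\ell$. It succeeds with probability at most $1-f_i(\ell')$ and then survives with probability at most $H_i(\ell')$. It therefore yields at most $\pi_i(\ell')<\pi_i(\ell)$. This proves the claim.

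Applying the claim with $\ell=1$ to Players $1,\dots,n$ in turn shows that each Player $i$ attempts an effort of at most $1+t_{i-1}$. This succeeds whenever $\lambda_i\ge1$.
\end{proof}

\subsection{Theorem~\ref{thm:upper} Proof}
\begin{proof}
Let $n=L+N$, $0<\eta<1/N$, and $\eta'>0$. For $1\le\ell\le k_i$, we prescribe the payoffs
\[
\pi_i(\ell)=\begin{cases}(1-\eta\ell)/N,&i>L,\\ \eta'/\ell,&i\le L.\end{cases}
\]
These are positive and strictly decreasing in $\ell$. Working backward from $i=n$, we solve~\eqref{eq:pi} by setting
\begin{equation}\label{eq:construct}
f_i(\ell)=\frac{H_i(\ell)-\pi_i(\ell)}{H_i(\ell)+\bar c_i},\qquad1\le\ell\le k_i,
\end{equation}
with $f_i(0)=0$ and $f_i(\ell)=1$ for $\ell>k_i$.

We first check that this defines a ladder contest. For $i\ge L$ and $\ell\ge1$, the recursion gives
\begin{equation}\label{eq:Hlate}
H_i(\ell)=1-\frac{(k_i-\ell)_+(1-\eta\ell)}{N}\ge\eta.
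\end{equation}
For $i\le L$ and $\ell\le k_i$, it gives $H_{i-1}(\ell)=T_{\bar c_i}(H_i(\ell))>0$ when $\eta'=0$. By continuity, all values in~\eqref{eq:construct} lie in $(0,1)$ for small $\eta'>0$. They are strictly increasing in $\ell$, since $\pi_i$ is strictly decreasing and, by induction, $H_i$ is nondecreasing. Lemma~\ref{lem:ladder} therefore applies.

With probability $H_L(1)=\eta$, the last $N$ players all have level zero. Otherwise, by Lemma~\ref{lem:ladder}, the strongest player can win only if they are the last player with a positive level. In that case their index exceeds $L$, and no earlier level exceeds theirs. Hence every subgame-perfect equilibrium satisfies
\begin{equation}\label{eq:sum}
\Pb\le\eta+\sum_{i>L}\sum_{\ell=1}^{k_i}P(\lambda_i=\ell)\,\frac{H_i(1)H_0(\ell+1)}{H_{i-1}(\ell+1)}.
\end{equation}

Let $\eta'\to0$ and then $\eta\to0$. Write $i=L+1+s$, with $0\le s<N$, so that $k_i=N-s$. For $1\le\ell\le N-s$, equations~\eqref{eq:construct} and~\eqref{eq:Hlate} give
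\begin{gather*}
P(\lambda_i\ge\ell)\to\frac1{s+\ell},\qquad
\frac{H_i(1)}{H_{i-1}(\ell+1)}\to\frac{s+1}{s+\ell},\\
H_L(\ell+1)\to\ell/N,\qquad H_0(\ell+1)\to T(\ell/N).
\end{gather*}
The last limit uses $\ell+1\le N+1\le k_j$ for all $j\le L$. The right side of~\eqref{eq:sum} thus converges to $\sum_{\ell=1}^N\mu_N(\ell)T(\ell/N)$, where
\[
\mu_N(\ell)=\sum_{s=0}^{N-\ell-1}\frac{s+1}{(s+\ell)^2(s+\ell+1)}+\frac{N-\ell+1}{N^2}.
\]
The final term comes from $s=N-\ell$, for which $\ell$ is the top level. Since $\mu_1(1)=1$, the first part of the theorem follows.

For the second part, let $N\to\infty$ with $\ell/N\to u\in(0,1)$. Then
\[
N\mu_N(\ell)\to\int_0^{1-u}\frac{t\,dt}{(t+u)^3}+1-u=\frac{1-u^2}{2u}.
\]
Bounding $s+1$ by $s+\ell$ and telescoping gives $\mu_N(\ell)\le2/\ell$. As $T(u)\le u$, we have $N\mu_N(\ell)T(\ell/N)\le2$. By bounded convergence, the sum tends to the stated integral.
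\end{proof}

\subsection{Corollary~\ref{cor:threshold} Proof}
\begin{proof}
The lower bound is Theorem~\ref{thm:main}. For the upper bound, apply Theorem~\ref{thm:upper} with $\bar c_1=\dots=\bar c_L=c=C/L$. The resulting contests have monotone equilibria by Lemma~\ref{lem:exist}. For any $\theta>0$, one application of $T_c$ lowers a value of at least $\theta$ by at least $c\theta/(\theta+c)$. Hence
\[
T(u)\le\max\Big\{\theta,\;u-\frac{C\theta}{\theta+C/L}\Big\},
\]
so $\limsup_{L\to\infty}T(u)\le(u-C)_+$. Since $T(u)/u\le1$, Fatou's lemma gives the upper bound in~\eqref{eq:bracket}, and gives $g(C)=0$ for $C\ge1$.

For $C<1$, substituting $u=C+(1-C)t$ turns the integral in~\eqref{eq:bracket} into
\[
(1-C)^3\int_0^1t(1-t)\frac{1+u}{2u}\,dt.
\]
The factor $(1+u)/(2u)$ is decreasing in $u$. Using $u\ge t$, the expression is at most $(1-C)^3/3$. For $C>0$, using $u\ge C$, it is at most $(1-C)^3(1+C)/(12C)$, which proves the limit. The statement about Nash equilibria follows from Theorem~\ref{thm:nash} and the fact that monotone equilibria are Nash equilibria.
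\end{proof}

\subsection{Numerical Examples}
For $0<C<1$, the upper bound in~\eqref{eq:bracket} equals $\frac13-\frac C4-\frac{C^3}{12}+\frac C2\ln C$. Table~\ref{tab:bounds} compares it with the lower bound. The two already differ by less than $20\%$ at $C=1/2$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
\hline
$C$ & Lower bound & Upper bound & Ratio\\
\hline
0 & 0.166667 & 0.333333 & 2.00\\
0.25 & 0.070313 & 0.096244 & 1.37\\
0.50 & 0.020833 & 0.024630 & 1.18\\
0.75 & 0.002604 & 0.002796 & 1.07\\
0.90 & 0.000167 & 0.000171 & 1.03\\
$\ge1$ & 0 & 0 & --\\
\hline
\end{tabular}
\caption{Rounded bounds on the worst-case selection probability $g(C)$.}\label{tab:bounds}
\end{table}

Beyond the threshold, selection can deteriorate very quickly. Suppose that $L$ players have the same cost $c\in(0,1]$ and are followed by one player with zero cost. The map $T_c$ lowers any value above $c/2$ by more than $c/3$, and it satisfies $T_c(u)/c\le(u/c)^2$. For $L\ge\lceil3/c\rceil$, it follows that
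\[
\Delta\le c\cdot2^{-2^{L-\lceil3/c\rceil}}.
\]
By Theorem~\ref{thm:upper}, the worst-case selection probability is then doubly exponentially small in $L$. In a large field, the contest can therefore do far worse than drawing the winner by lot.

\section{Conclusion}\label{sec:conclusion}
We bounded the probability that a sequential contest with independent failures is won by its strongest player. A guarantee that is uniform over fields and failure functions exists exactly when the allowed total failure cost is less than the gain from winning. For monotone equilibria, we determined this guarantee within a factor of two everywhere, and asymptotically at the threshold.

The exact value of $g(C)$ for fixed $C<1$ remains open, as does the correct exponent for general Nash equilibria. Our guarantees cover the power-law failure functions of~\cite{source}, but our worst-case examples lie outside that family, so better bounds may hold within it. Finally, we allowed private information about costs but not about failure functions. Lemma~\ref{lem:corr} uses this assumption, and removing it would require a new argument.

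\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:exist}}
Suppose that the players after $i$ use strategies that depend only on the record and their own costs. Player $i$'s payoff from attempting $x$ is then
\[
J(x)=(1-f_i(x))S_i(x)-\bar c_if_i(x),
\]
and $J(\infty)=0$. The history matters only through the set of available actions $[h,\infty]$. Under a fixed priority order, the chosen action is therefore a function $b(h)$ of the record, for each cost. Let $h'>h$. If $b(h)\ge h'$, then $b(h)$ is still available and is still chosen. Otherwise, $b(h')\ge h'>b(h)$. Thus $b$ is nondecreasing, and the second assertion follows by backward induction.

For existence, give priority to larger actions, with folding first. Assume inductively that $S_i$ is nondecreasing and right-continuous, as $S_n\equiv1$ is. Then $J$ is right-continuous and upper semicontinuous on $[0,\infty)$, and is nonpositive for all large $x$. If $J\le0$ on $[h,\infty)$, let $b(h)=\infty$. Otherwise, the maximizers of $J$ on $[h,\infty)$ form a nonempty compact set, and we let $b(h)$ be the largest. By the previous paragraph, $b$ is nondecreasing.

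It remains to show that $b$ is right-continuous. If $b(h)>h$, then $b$ is constant immediately to the right of $h$. If $b(h)=h$, then $J(h)>0$ and $h$ is the unique maximizer on $[h,\infty)$. For $h_k\downarrow h$ we have $J(h_k)\to J(h)$, so $b(h_k)$ is eventually finite and decreases to some $y\ge h$. Upper semicontinuity gives $J(y)\ge\limsup_kJ(b(h_k))\ge J(h)$, so $y=h$. Hence
\[
S_{i-1}(h)=S_i(h)\,E\big[f_i(b_i(h,\bar c_i))\big]
\]
is nondecreasing and right-continuous, which completes the induction.

\begin{thebibliography}{99}
\bibitem{source} A. Pannunzio, A. Shaffer, G. Shaver, and S. Sundaram, ``Optimal strategies in a sequential contest with failures,'' arXiv:2609.19706, 2026.
\bibitem{GH} Y. Gerchak and M. Henig, ``The basketball shootout: Strategy and winning probabilities,'' \emph{Operations Research Letters}, vol.~5, 1986.
\bibitem{HO} M. Henig and B. O'Neill, ``Games of boldness, where the player performing the hardest task wins,'' \emph{Operations Research}, vol.~40, no.~1, pp.~76--86, 1992.
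\bibitem{Abraham} L. Abraham, ``A game of competition for risk,'' arXiv:2305.18941, 2023.
\bibitem{Hinnosaar} T. Hinnosaar, ``Optimal sequential contests,'' \emph{Theoretical Economics}, vol.~19, pp.~207--244, 2024.
\bibitem{RO} D. Ryvkin and A. Ortmann, ``The predictive power of three prominent tournament formats,'' \emph{Management Science}, vol.~54, no.~3, 2008.
\bibitem{HK} H. K. Hvide and E. G. Kristiansen, ``Risk taking in selection contests,'' \emph{Games and Economic Behavior}, vol.~42, 2003.
\bibitem{FN} D. Fang and T. Noe, ``Less competition, more meritocracy?'' \emph{Journal of Labor Economics}, vol.~40, 2022.
\bibitem{AI} P. C. Allaart and J. A. Islas, ``A sharp lower bound for choosing the maximum of an independent sequence,'' arXiv:1511.02211, 2015.
\bibitem{EHLM} H. Esfandiari, M. Hajiaghayi, B. Lucier, and M. Mitzenmacher, ``Prophets, secretaries, and maximizing the probability of choosing the best,'' arXiv:1910.03798, 2019.
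\bibitem{HS} M. Hoefer and K. Schewior, ``Threshold testing and semi-online prophet inequalities,'' arXiv:2307.01776, 2023.
\bibitem{BKK} S. Banerjee, D. Kempe, and R. Kleinberg, ``Threshold tests as quality signals: Optimal strategies, equilibria, and price of anarchy,'' arXiv:2110.10881, 2021.
\bibitem{RST} T. Roughgarden, V. Syrgkanis, and \'E. Tardos, ``The price of anarchy in auctions,'' \emph{Journal of Artificial Intelligence Research}, vol.~59, 2017.
\end{thebibliography}

\end{document}
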